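\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\round}{round}
\DeclareMathOperator{\var}{var}

\title{Under-dispersion in Bayesian density regression with Poisson cut-points and a large common offset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\emph{Abstract}\end{center}
We ask how much under-dispersion can be learnt by a Dirichlet process mixture of latent Gaussians with Poisson cut-points, a model regarded as unsuitable for under-dispersed counts. We take $p$ bounded continuous covariates, a smooth positive regression function $m$ whose gradient is rarely small, a fixed concentration parameter, a common offset $H\to\infty$ and a sample size $n\gg H^{p/2}\log H$. The posterior is consistent in total variation for binomial responses, and more generally for responses that satisfy a local limit theorem and mild bounds on a diverging scale of at most $\sqrt H$. When the response is obtained by rounding $Hm(x)$ plus a fixed error of finite variance, the answer depends on the curvature of $m^{2/3}$. Under a non-degeneracy condition, automatic for one covariate, the posterior is consistent if and only if the error distribution has $\kappa(x)\chi^2_1$ as a convolution factor for almost every $x$. The coefficient $\kappa$ is explicit and vanishes wherever $m^{2/3}$ is saddle-shaped. For errors of full support we find the limit of the posterior also when it is inconsistent. The exponent $p/2$ cannot in general be lowered.

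\section{Introduction}

This paper concerns density regression for counts that vary less than Poisson counts do. The object of interest is the conditional probability mass function (pmf) $f(y|x)$ of a count $y$ given continuous covariates $x$. Following \citet{MEW}, it can be estimated by fitting a Dirichlet process mixture model (DPMM) to the joint density of $(y,x)$. In the model of \citet{Pap}, which builds on \citet{PRB}, each component makes the covariates jointly normal with a latent variable. The count is obtained by cutting the latent variable at points that give it a prescribed distribution, such as a Poisson distribution with offset $H$.

A mixture of Poisson distributions cannot have variance below its mean. This has motivated rounded Gaussian kernels \citep{CD} and COM-Poisson kernels \citep{CEN}. For the same reason, and on the evidence of a simulation, \citet{Pap} turns to generalised Poisson cut-points for under-dispersed data. His weak consistency result, when specialised to Poisson cut-points, assumes that the true conditional pmfs are Poisson mixtures.

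In this model, however, only the marginal pmf of the response has to be a Poisson mixture. The conditional pmf can be narrower, because the covariates carry information about the latent variable. We ask how narrow it can be, and which under-dispersed regressions the posterior learns. We answer both questions for a large common offset.

The following informal calculation explains the answer. A Poisson variable with large mean $\lambda$ is close to $\lambda+\sqrt\lambda Z+(Z^2-1)/6$, where $Z$ is standard normal. Let the covariates of a component be $X=\mu+\nu Z$. If the regression surface $Hm(x)$ has a slope, then $\nu$ can be chosen so that the term $\sqrt\lambda Z$ cancels from the residual $Y-Hm(X)$. The Poisson variation then moves the observation along the surface. What remains is a bounded multiple of $Z^2$, the difference between the skewness of the Poisson distribution and the bending of the surface. This multiple is a second directional derivative of $m^{2/3}$, up to a factor. The exponent is the one that removes Poisson skewness in Anscombe's residual \citep[Section 2.4]{MN}.

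We prove, under the conditions of Sections \ref{model} and \ref{cons}, that this term is the only obstruction and that mixing cannot remove it. Under-dispersion of the binomial kind is learnt completely. Residuals that stay bounded as $H$ grows are learnt exactly when their distribution has a certain multiple of $\chi^2_1$ as a convolution factor.

The closest theory concerns Gaussian mixtures without a Poisson constraint. \citet{NP} obtain nearly optimal rates with fixed cut-points when the support of the discrete variable grows. \citet{BRR} estimate densities in a thin tube around a manifold by tiling it with flat Gaussians, an idea that our approximation shares. In those models a component can shrink in every direction. Here its extent in the response direction is fixed by its mean, which is why curvature survives in the limit. We know of no earlier consistency theorem for under-dispersed responses under Poisson cut-points.

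Section \ref{model} specifies the model and the data. Section \ref{cons} states the main results, and Section \ref{examples} gives examples and treats unequal offsets. A short discussion follows. Appendix I determines what the mixtures can approximate, and Appendix II transfers this to the posterior.

\section{Methodology}\label{model}

\subsection{Model specification}

Let $F(\cdot;\lambda)$ be the Poisson distribution function, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The cut-points are $c_{-1}=-\infty$ and $c_y=c_y(\lambda)=\Phi^{-1}\{F(y;\lambda)\}$. We write $Q_\lambda(z)=y$ when $c_{y-1}<z\le c_y$.

Let $\theta=(\xi,\mu,\nu,\Gamma)\in\Theta$, where $\xi>0$, $\mu,\nu\in\R^p$ and $\Gamma$ is positive definite. The kernel $k_\theta(y,x)$ is the density of $(Y,X)$ when
\begin{align}\label{kernel}
Z\sim\N(0,1),\qquad Y=Q_{H\xi}(Z),\qquad X|Z\sim\N(\mu+\nu Z,\Gamma).
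\end{align}
This is the kernel of \citet{Pap} for a count response and continuous covariates, whose covariance matrix is $\Sigma=\Gamma+\nu\nu^\top$. The mixture density is $f_P=\int k_\theta\,dP(\theta)$. Integrals over $(y,x)$ and the norm $\|\cdot\|_1$ refer to counting measure times Lebesgue measure.

\subsection{Prior specification}

The prior $\Pi$ makes $P$ a Dirichlet process \citep{Fer} with fixed concentration parameter $\alpha$ and fixed base distribution $P_0$. Under $P_0$ the four parameters are independent: $\xi$ is gamma, $\mu$ and $\nu$ are non-degenerate normal, and $\Gamma$ is Wishart with at least $p+1$ degrees of freedom.

This includes the base distribution of \citet{Pap} with its hyperparameters held fixed. He starts from a Wishart matrix $W$ of order $p+1$ with diagonal scale and standardises its first coordinate. Then $\nu=W_{21}/\sqrt{W_{11}}$ is normal, and $\Gamma$, the Schur complement of $W_{11}$, is an independent Wishart matrix.

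\subsection{Data-generating mechanisms}

We observe $n=n_H$ independent draws from $f_0(y,x)=g(x)f_0(y|x)$, all with offset $H$. The pmf $f_0(y|x)$ depends on $H$, while $g$ and the regression function $m$ do not. Limits are taken as $H\to\infty$, and `almost every $x$' refers to $g$. We assume:
\begin{enumerate}
\item[$C_1$:] $g$ is bounded and has compact support $\mathcal X$. The function $m$ is positive and twice continuously differentiable near $\mathcal X$, and $\E\bigl|\log|\nabla m(X)|\bigr|<\infty$.
\end{enumerate}
Stationary points are allowed. For example, the last requirement holds if $m$ is non-constant and analytic on a connected neighbourhood of $\mathcal X$.

For a scale $s=s_H$, write $r=\{y-Hm(x)\}/s$ and $R_H=\{Y-Hm(X)\}/s$. We study two mechanisms.
\begin{enumerate}
\item[$M_1$:] $s\to\infty$ and $s\le\sqrt H$. There is a conditional density $q(r|x)$, continuous in $r$, such that $\sup_y|sf_0(y|x)-q(r|x)|\to0$ for almost every $x$. Further, $sf_0(y|x)$ is uniformly bounded and $R_H^2$ is uniformly integrable.
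\item[$M_2$:] $s=1$ and $Y=\max[0,\round\{Hm(X)+\epsilon\}]$, where $\round(t)=\lceil t-1/2\rceil$. The error $\epsilon$ is independent of $X$, has a fixed distribution and satisfies $\E\epsilon^2<\infty$.
\end{enumerate}
Mechanism $M_1$ includes Binomial$\{H,m(x)\}$ responses with $m<1$ on $\mathcal X$. Their variance-to-mean ratio $1-m(x)$ can be arbitrarily small. Mechanism $M_2$, with normal errors, is the way \citet{Pap} simulates under-dispersion.

Under $M_2$ we put $q(r|x)=q(r)=\Pr(r-1/2<\epsilon\le r+1/2)$, so that $f_0(y|x)=q(r)$ for $y\ge1$. This is the density of $\epsilon+U$, where $U$ will always be an independent uniform variable on $(-1/2,1/2)$. Under either mechanism, $(X,R)$ denotes a pair with density $g(x)q(r|x)$.

\section{Posterior consistency}\label{cons}

We say that the posterior \emph{concentrates at} $f$, which may depend on $H$, if
\[
\Pi(\|f_P-f\|_1>\zeta\mid\text{data})\to0\quad\text{in probability, for every }\zeta>0.
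\]
It is \emph{consistent} if it concentrates at $f_0$. This covers the conditional pmf, since $\int\sum_y|f_P(y|x)-f_0(y|x)|g(x)\,dx\le2\|f_P-f_0\|_1$.

\begin{theorem}\label{wide}
Assume $C_1$, $M_1$ and $n/(H^{p/2}\log H)\to\infty$. Then the posterior is consistent.
\end{theorem}

To treat $M_2$, put $\psi=m^{2/3}$ and
\begin{align}\label{omega}
\Omega=\frac{\nabla m\nabla m^\top}{6m}-\frac12\nabla^2m=-\frac34m^{1/3}\nabla^2\psi .
\end{align}
Where $\nabla m(x)\ne0$, let
\[
\mathcal K(x)=\bigl\{u^\top\Omega(x)u:\ \nabla m(x)^\top u=\sqrt{m(x)}\bigr\}.
\]
As the range of a quadratic on an affine space, $\mathcal K(x)$ is a point, a closed half-line or $\R$. Define $\kappa(x)$ to be its element nearest to zero. If $\nabla^2\psi(x)$ is definite, by which we mean positive or negative definite, then
\begin{align}\label{kappa}
\kappa=-\frac{\psi}{3\,\nabla\psi^\top(\nabla^2\psi)^{-1}\nabla\psi}.
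\end{align}
If it is indefinite then $\kappa(x)=0$, because the null cone of an indefinite form lies in no hyperplane. For $p=1$ we have $\kappa=1/6-mm''/(2m'^2)$. Our non-degeneracy condition is:
\begin{enumerate}
\item[$C_2$:] $m(x)=\tilde m(Bx)$, where $B$ has full row rank, possibly $B=I_p$, and $\tilde m$ is positive and twice continuously differentiable near $B\mathcal X$. For almost every $x$, either $\kappa(x)=0$ or the Hessian of $\tilde m^{2/3}$ at $Bx$ is definite.
\end{enumerate}
Given $C_1$, this holds when $p=1$, for smooth single-index functions, and whenever $\nabla^2\psi$ is non-singular almost everywhere.

Let $p_\kappa(r)=\Pr(r-1/2<\kappa Z^2\le r+1/2)$ be the density of $\kappa Z^2+U$. Let $\mathcal Q_\kappa$ be the class of its location mixtures $G*p_\kappa$, where $G$ is a distribution on $\R$. With $\KL(f,f')=\int f\log(f/f')$, set
\[
d(\kappa)=\min_{q'\in\mathcal Q_\kappa}\KL(q,q'),\qquad \Delta=\E\,d\{\kappa(X)\}.
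\]
By Lemma \ref{proj} below, the minimum is attained and $\Delta$ is finite. If $q>0$ everywhere the minimiser is unique, and we denote it by $q_\kappa$, with $q_0=q$.

\begin{theorem}\label{narrow}
Assume $C_1$, $C_2$, $M_2$ and $n/(H^{p/2}\log H)\to\infty$.
\begin{enumerate}
\item[(a)] $\inf_P\KL(f_0,f_P)\to\Delta$.
\item[(b)] The posterior is consistent if and only if, for almost every $x$,
\begin{align}\label{factor}
\epsilon\ \overset{d}{=}\ A_x+\kappa(x)Z^2\quad\text{for some }A_x\text{ independent of }Z\sim\N(0,1).
\end{align}
If this fails, then $\liminf_H\inf_P\|f_P-f_0\|_1>0$.
\item[(c)] If $q>0$ everywhere, the posterior concentrates at
\[
f^*(y,x)=g(x)\,q_{\kappa(x)}\{y-Hm(x)\}.
\]
\end{enumerate}
\end{theorem}

By the last statement of (b), no other prior on $P$ can repair the inconsistency. The next theorem shows that the condition on $n$ is in general sharp up to its logarithmic factor.

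\begin{theorem}\label{size}
Assume $C_1$ and $M_2$, and let $\varpi=\Pr\{\nabla^2\psi(X)\text{ is definite}\}>0$. If $n\to\infty$ and $n=o(H^{p/2})$, then for every $\zeta>0$,
\[
\Pi(\|f_P-f_0\|_1\le2\varpi-\zeta\mid\text{data})\to0\quad\text{in probability}.
\]
\end{theorem}

\section{Examples}\label{examples}

\subsection{Normal and Laplace errors}

\begin{corollary}\label{cor}
Assume the conditions of Theorem \ref{narrow}.
\begin{enumerate}
\item[(i)] If $\kappa=0$ almost everywhere, the posterior is consistent for every error distribution allowed by $M_2$, including $\epsilon=0$.
\item[(ii)] If $\epsilon$ is normal or bounded, it is consistent only in case (i).
\item[(iii)] If $\epsilon$ has density $e^{-|t|/\ell}/(2\ell)$, it is consistent if and only if $2|\kappa|\le\ell$ almost everywhere.
\end{enumerate}
\end{corollary}

\begin{table}[htp]
\caption{Consistency under $M_2$. In each row $m>0$ on $\mathcal X$, and $b\neq0$.}\label{tab}
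\centering
\begin{tabular}{lccc}
$m(x)$ & $\kappa$ & Normal errors & Laplace errors\\
\midrule
$a+b^\top x$ & $1/6$ & no & $\ell\ge1/3$\\
$\exp(a+b^\top x)$ & $-1/3$ & no & $\ell\ge2/3$\\
$(a+b^\top x)^{3/2}$ & $0$ & yes & all $\ell$\\
$x_1x_2$ & $0$ & yes & all $\ell$\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} lists four cases. The model fails for a linear regression with rounded normal errors, yet it learns the deterministic relation $Y=\round(Hx_1x_2)$. With normal errors and one covariate supported on an interval, the only regressions it learns are $m(x)=(a+bx)^{3/2}$.

Every member of $\mathcal Q_\kappa$ has variance at least $2\kappa^2+1/12$. For a log-linear regression with normal errors, the limiting residual density in Theorem \ref{narrow}(c) therefore has variance at least $11/36$, however small the true error variance is.

\subsection{Unequal offsets}

The cancellation behind these results needs a value of $\nu$ that depends on the offset. If one mixing distribution must serve several offsets, a much larger obstruction appears.

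\begin{proposition}\label{offsets}
Let $m$ be measurable and bounded between positive constants on $\R^p$, and let $P_H$ be any mixing distributions. Draw $(Y,X)$ from the mixture $P_H$ with offset $tH$. Suppose that, for each $t$ in a set $\mathcal T\subset(0,\infty)$, the Pearson residual $\{Y-tHm(X)\}/\sqrt{tHm(X)}$ converges in distribution to a limit with finite variance $v_t$. Then $v_t=1+b_1\sqrt t+b_2t$ on $\mathcal T$ for some constants $b_1,b_2$.
\end{proposition}

In particular, three distinct offsets cannot share a variance other than one. Theorem \ref{wide} thus has no analogue for binomial responses with $H$, $2H$ and $3H$ trials.

\section{Discussion}

With a large common offset and a sloping regression surface, Poisson cut-points can reduce the residual scale from order $\sqrt H$ to order one. At that scale the model behaves as a location mixture of $\kappa(x)\chi^2_1$ variables, followed by rounding. This does not conflict with the simulation of \citet{Pap}, which has $n=500$ and offsets between $10$ and $30$. Theorem \ref{size} and Proposition \ref{offsets} show that the sample size and the variation of the offsets both matter.

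We have proved convergence without rates, for a fixed concentration parameter and for Poisson cut-points only. Surfaces that violate $C_2$ are not classified, although the proof that (\ref{factor}) suffices does not use $C_2$. When (\ref{factor}) fails and $q$ has zeros, we find the limiting divergence but not the limit of the posterior.

\section{Appendix I}

Throughout, $H$ is large, and $c$ and $C$ are positive constants that do not depend on $H$.

\subsection{Preliminaries}

We use Theorem I of \citet{Cheng}: with $t=(y+1/2-\lambda)/\sqrt\lambda$, uniformly in integers $y\ge0$ as $\lambda\to\infty$,
\[
F(y;\lambda)=\Phi(t)+\frac{1-t^2}{6\sqrt\lambda}\varphi(t)+O(\lambda^{-1}).
\]
Applying $\Phi^{-1}$ gives, uniformly for bounded $t$ and $z$,
\begin{align}
\sqrt\lambda\,c_y&=y+\tfrac12-\lambda-\tfrac16(t^2-1)+o(1),\label{cut}\\
Q_\lambda(z)&=\round\{T_\lambda(z)+o(1)\},\qquad T_\lambda(z)=\lambda+\sqrt\lambda z+\tfrac16(z^2-1).\label{quant}
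\end{align}
We also need three elementary bounds:
\begin{align}
|Q_\lambda(z)-\lambda|&\le\{\lambda/\Phi(-|z|)\}^{1/2},\label{cheb}\\
e^{-\lambda}\lambda^y/y!&\ge c\lambda^{-1/2}\exp\{-2(y-\lambda)^2/\lambda\}\qquad(\lambda\ge1,\ y\ge0),\label{stir}\\
\|k_\theta-k_{\theta'}\|_1&\le C(H+\|\Gamma^{-1}\|+\|\Gamma'^{-1}\|)\,|\theta-\theta'|.\label{lip}
\end{align}
The first is Chebyshev's inequality. The second follows from Stirling's formula and $y\log(y/\lambda)-y+\lambda\le(y-\lambda)^2/\lambda$. For the third, $Q_\lambda(z)$ increases with $\lambda$, so $\Pr\{Q_\lambda(Z)\ne Q_{\lambda'}(Z)\}\le|\lambda-\lambda'|$. The other parameters are handled by integrating along a segment the score of $\N(\mu+\nu z,\Gamma)$, whose expected norm is at most $C(1+|z|)(1+\|\Gamma^{-1}\|)$.

The first lemma combines two classical facts, the self-decomposability of the gamma distribution and the Poisson representation of the non-central $\chi^2$.

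\begin{lemma}\label{chi}
If $\kappa\ne0$ and $\kappa'/\kappa\ge1$, then for all $a,b$ there is a variable $A$ independent of $Z$ such that $a+bZ+\kappa'Z^2\overset d=A+\kappa Z^2$.
\end{lemma}

\begin{proof}
We may take $\kappa>0$ and, after completing the square, consider $\kappa'(Z+z_0)^2$. Its Laplace transform divided by that of $\kappa Z^2$ is
\[
\Bigl(\frac{1+2\kappa t}{1+2\kappa't}\Bigr)^{1/2}\exp\Bigl(-\frac{\kappa'z_0^2t}{1+2\kappa't}\Bigr)=\exp\Bigl\{-\int_0^\infty(1-e^{-tv})\,l(v)\,dv\Bigr\},
\]
where $l(v)=\{e^{-v/(2\kappa')}-e^{-v/(2\kappa)}\}/(2v)+z_0^2e^{-v/(2\kappa')}/(4\kappa')$. As $l$ is non-negative and integrable, this is the transform of a compound Poisson variable.
\end{proof}

\begin{lemma}\label{proj}
Assume $C_1$ and $M_2$. The minimum defining $d(\kappa)$ is finite and attained, and $\Delta<\infty$. If $\kappa\ne0$ and $\kappa'/\kappa\ge1$, then
\begin{align}\label{mono}
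p_{\kappa'}\ge(\kappa/\kappa')^{1/2}p_\kappa,\qquad 0\le d(\kappa')-d(\kappa)\le\tfrac12\log(\kappa'/\kappa).
\end{align}
If $q>0$, the minimiser $q_\kappa(r)$ is unique, and it is continuous in $(\kappa,r)$ on $\{\kappa\ne0\}$.
\end{lemma}

\begin{proof}
Since $q\in\mathcal Q_0$, we need only consider $\kappa\ne0$. The density $q$ is bounded and has finite variance. Hence $\int q\log q$ is finite, and so is $\KL(q,G*p_\kappa)$ for normal $G$. The first part of (\ref{mono}) follows by comparing the densities of $\kappa Z^2$ and $\kappa'Z^2$. It gives the upper bound in the second part, and Lemma \ref{chi} gives the lower bound. Thus $d(\kappa)\le C+\frac12\log^+|\kappa|$. As $|\kappa(x)|\le C|\nabla m(x)|^{-2}$, we have $\Delta<\infty$.

Let $\kappa_j\to\kappa\ne0$ and $\KL(q,G_j*p_{\kappa_j})\to d(\kappa)$. Along a subsequence, $G_j$ tends vaguely to a sub-probability measure $G$. The function $p_\kappa$ is continuous and vanishes at infinity, and $p_{\kappa_j}\to p_\kappa$ uniformly. So $G_j*p_{\kappa_j}\to G*p_\kappa$ locally uniformly. These functions are at most one, and Fatou's lemma gives $\KL(q,G*p_\kappa)\le d(\kappa)$. Then $G$ has mass one, since otherwise normalising it would give a divergence below $d(\kappa)$.

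Taking $\kappa_j=\kappa$ proves attainment. If $q>0$, uniqueness follows from strict concavity of the logarithm. Continuity then follows by applying the same argument to $q_{\kappa_j}$, which (\ref{mono}) permits.
\end{proof}

\begin{lemma}\label{truth}
Assume $C_1$ and either mechanism. For every measurable vector-valued function $b$, under $f_0$,
\[
\bigl(b(X),R_H,sf_0(Y|X)\bigr)\to\bigl(b(X),R,q(R|X)\bigr)\quad\text{in distribution}.
\]
Moreover, $R_H^2$ is uniformly integrable.
\end{lemma}

\begin{proof}
Under $M_1$ the convergence holds conditionally on $X$, by Riemann summation. Under $M_2$, the variable $m(X)$ has a density, because $\nabla m(X)\ne0$ almost surely. By the Riemann--Lebesgue lemma, $\E\exp\{it^\top b(X)+2\pi ijHm(X)\}\to0$ for every integer $j\ne0$. So $Hm(X)$ modulo one is asymptotically uniform and independent of $(b(X),\epsilon)$. The same is then true of the rounding error. It remains to note that $\Pr(Y=0)\to0$, that $q$ has at most countably many discontinuities, and that $|R_H|\le|\epsilon|+1/2$.
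\end{proof}

\subsection{What the mixtures can approximate}

Under $M_1$ we set $\Delta=0$.

\begin{lemma}\label{mass}
Assume $C_1$ and either mechanism. For every $\eta>0$ there are sets $\mathcal B_H$ of mixing distributions such that, for large $H$,
\[
\Pi(\mathcal B_H)\ge\exp(-CH^{p/2}\log H),\qquad\sup_{P\in\mathcal B_H}\KL(f_0,f_P)\le\Delta+\eta .
\]
\end{lemma}

\begin{proof}
It suffices to obtain the bound $\Delta+O(\eta)$ for small $\eta$. Fix an open neighbourhood of $\mathcal X$ with compact closure in the domain of $m$, and let $\mathcal O$ be its subset where $\nabla m\ne0$.

\emph{Step 1: sloped kernels.} Take $\mu\in\mathcal O$, $a\in\R$, $0<\delta\le(\inf_{\mathcal O}m/3)^{1/2}$, and a positive definite $S$ with $\nabla m(\mu)^\top S\nabla m(\mu)=m(\mu)$. The \emph{sloped kernel} $(\mu,S,a,\delta)$ has $\lambda=H\xi=Hm(\mu)+sa+1/6$ and
\[
X\sim\N\Bigl(\mu,\frac{\rho S}H\Bigr),\qquad
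Z|X\sim\N\Bigl(\frac{H\nabla m(\mu)^\top(X-\mu)}{\sqrt\lambda},\frac{\delta^2s^2}\lambda\Bigr),\qquad
\rho=\frac{\lambda-\delta^2s^2}{Hm(\mu)}.
\]
Then $Z\sim\N(0,1)$, so this is a kernel of the form (\ref{kernel}). We have $1/2\le\rho\le2$, and $\rho\to1$ under $M_2$. Also $\Gamma\succeq(\delta^2s^2/\lambda)\Sigma$. We shall always have $cI_p\preceq S\preceq CHI_p$. All parameters used below therefore satisfy
\begin{align}\label{regular}
|\theta|\le C,\qquad\xi\ge c,\qquad\|\Gamma^{-1}\|\le CH^2 .
\end{align}

Put $u=\sqrt H(x-\mu)$, and suppose that $u$ and $\{y-Hm(x)\}/\sqrt H$ are bounded. By (\ref{cut}) and Taylor's formula for $Hm(x)$, the conditional pmf of the kernel is
\begin{align}\label{cond}
k(y|x)=\Phi\Bigl\{\frac{s(r-a)-J+\frac12+o(1)}{\delta s}\Bigr\}-\Phi\Bigl\{\frac{s(r-a)-J-\frac12+o(1)}{\delta s}\Bigr\},
\end{align}
where $J=t^2/6-u^\top\nabla^2m(\mu)u/2$ is bounded and $t$ is as in (\ref{cut}). The error terms are uniform and do not involve $S$. Under $M_2$, for bounded $r$, we have $t=\nabla m(\mu)^\top u/\sqrt{m(\mu)}+o(1)$, and so
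\begin{align}\label{J}
J=u^\top\Omega(\mu)u+o(1).
\end{align}

\emph{Step 2: a global lower bound.} Cover $\mathcal X$ by $O(H^{p/2})$ closed cubes of side $H^{-1/2}$, each meeting $\mathcal X$. In each cube choose $\mu\in\mathcal X$ to maximise $|\nabla m|$, and put $\gamma=|\nabla m(\mu)|$. We attach at most two kernels to the cube.

The first is the product kernel $\theta=(m(\mu),\mu,0,I_p/H)$. By (\ref{stir}), for $x$ in the cube and all $y\geq0$,
\[
sk_\theta(y,x)\ge cH^{p/2}(s/\sqrt H)e^{-Cr^2}.
\]
The second is used only if $\gamma\ge H^{-1/2}$. It is a sloped kernel with $a=0$ and fixed $\delta$, where $S$ has eigenvalue $m(\mu)/\gamma^2$ along $\nabla m(\mu)$ and eigenvalue one in the orthogonal directions. By (\ref{cond}), for $x$ in the cube and $|y-Hm(x)|\le\sqrt H$,
\[
sk_\theta(y,x)\ge cH^{p/2}\gamma e^{-Cr^2}.
\]
Where the second bound is unavailable, either $s/\sqrt H\ge\gamma$ or $s/\sqrt H>1/|r|\ge e^{-r^2}$, and the first bound takes its place. Hence the equally weighted mixture $f^\circ$ of all these kernels satisfies
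\begin{align}\label{global}
sf^\circ(y,x)\ge h_0(x,r):=c|\nabla m(x)|e^{-Cr^2}\qquad(x\in\mathcal X,\ y\ge0).
\end{align}

\emph{Step 3: a fine approximation.} Fix $a$, $\delta$, a positive definite $S_0$, and a continuous $\omega\ge0$ with compact support in $\mathcal O$. Let $S(x)=m(x)S_0/\{\nabla m(x)^\top S_0\nabla m(x)\}$. Take independent $W\sim\N(0,1)$ and $V\sim\N\{0,S(x)\}$. Let $\tilde p_x$ be the density of
\[
\delta W\ \text{ under }M_1,\qquad \delta W+V^\top\Omega(x)V+U\ \text{ under }M_2 .
\]
We call $h(x,r)=\omega(x)\tilde p_x(r-a)$ a \emph{block}.

For each $\mu\in\tau H^{-1/2}\mathbb Z^p$, give weight $\omega(\mu)\tau^pH^{-p/2}$ to the sloped kernel $(\mu,S(\mu),a,\delta)$. For fixed $\tau$ there are $O(H^{p/2})$ atoms, and their total weight tends to $\int\omega=\iint h$. The resulting density $f$ satisfies
\[
sf(y,x)=\sum_\mu\tau^p\,\omega(\mu)\,\N\{u;0,\rho S(\mu)\}\,sk(y|x),
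\]
where $u$ runs over a translate of $\tau\mathbb Z^p$. Keep only the terms with $|u|\le M$. By (\ref{cond}) and (\ref{J}), they form, up to $o(1)$, a Riemann sum for a truncated Gaussian integral whose full value is $h(x,r)$. This is uniform in $x\in\mathcal X$ and bounded $r$. Also $h\to0$ uniformly as $|r|\to\infty$. Given $\zeta>0$, we may therefore choose $M$ large, $\tau$ small and then $H$ large so that
\begin{align}\label{block}
sf(y,x)\ge h(x,r)-\zeta\qquad(x\in\mathcal X,\ y\ge0).
\end{align}

Let $\mathcal H$ be the closure in $L^1(\mathcal O\times\R)$ of the finite sums of blocks. We claim that $\mathcal H$ contains a probability density $h^*$ with $\KL(gq,h^*)\le\Delta+\eta$. Under $M_1$, the cone $\mathcal H$ contains every non-negative integrable function, and we take $h^*=gq$.

Under $M_2$, round each non-zero $\kappa(x)$ towards zero to the grid $\{\pm e^{j\eta}:j\in\mathbb Z\}$, and leave zero unchanged. Let $G_x$ be a mixing distribution that is optimal for the rounded value, so that $x\mapsto G_x$ takes countably many values. By (\ref{mono}), $h^*(x,r)=g(x)(G_x*p_{\kappa(x)})(r)$ has the required divergence.

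To see that $h^*\in\mathcal H$, average blocks over $a$ and approximate in $L^1$. This shows that $\omega(x)(G*\tilde p_x)(r)\in\mathcal H$ for every distribution $G$ and every integrable $\omega\ge0$. Now let $u$ attain $\kappa(x)$ in the definition of $\mathcal K(x)$. As $S_0\to uu^\top$ and $\delta\to0$, the variable $\delta W+V^\top\Omega(x)V$ tends in distribution to $\kappa(x)Z^2$. By Scheff\'e's lemma, $\tilde p_x\to p_{\kappa(x)}$ in $L^1$. Enumerate the rational pairs $(S_0,\delta)$. Partition $\mathcal O$ according to $G_x$ and the first pair for which $\|\tilde p_x-p_{\kappa(x)}\|_1<\zeta$. On each piece take $\omega$ to be the restriction of $g$. The sum over the pieces lies in $\mathcal H$ and is within $\zeta$ of $h^*$. This proves the claim.

Choose finite sums of blocks $h_j$, each of integral one, that tend to $h^*$ almost everywhere. Put $\underline h=(1-\eta)(h_j-1/j)^++\eta h_0$. For all $j$,
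\begin{align}\label{dom}
-\log\underline h(x,r)\le C+\bigl|\log|\nabla m(x)|\bigr|+Cr^2 ,
\end{align}
and the right side is integrable under $gq$. By Fatou's lemma we can fix $j$ so that $\KL(gq,\underline h)\le\Delta+O(\eta)$. Normalise the mixture that (\ref{block}) provides for $h_j$, and mix it with $f^\circ$ in proportions $1-\eta$ and $\eta$. We obtain a probability mixture $\bar f$ with $O(H^{p/2})$ atoms and $s\bar f(y,x)\ge\underline h(x,r)$ on $\mathcal X$. By (\ref{dom}) and Lemma \ref{truth}, $\log^+(f_0/\bar f)$ is uniformly integrable under $f_0$, and
\[
\limsup\KL(f_0,\bar f)\le\KL(gq,\underline h)\le\Delta+O(\eta).
\]

\emph{Step 4: prior mass.} Partition the parameter space into cubes of side $H^{-4}$. Let $\Theta_1,\dots,\Theta_N$ be the cubes that contain atoms of $\bar f$, and let $w_1,\dots,w_N$ be their weights. Put
\[
\mathcal B_H=\{P:P(\Theta_j)\ge(1-\eta)w_j\text{ for all }j\}.
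\]
By (\ref{regular}), $\alpha_j=\alpha P_0(\Theta_j)$ lies in $[H^{-C},1]$. On the box $0\le P(\Theta_j)-(1-\eta)w_j\le\eta/(2N)$, the Dirichlet density of these $N$ masses is at least $c\prod_j\alpha_j$. Hence $\Pi(\mathcal B_H)\ge e^{-CN\log H}$, as required.

Let $P\in\mathcal B_H$. By (\ref{lip}) and (\ref{regular}), $f_P\ge(1-\eta)f'$ for a density $f'$ with $\|f'-\bar f\|_1\le CH^{-2}$. The set $\mathcal E=\{f'<(1-\eta)\bar f\}$ therefore has $\int_{\mathcal E}\bar f\le CH^{-2}$. By uniform integrability,
\[
\int_{\mathcal E}f_0\le\int_{\{f_0>H\bar f\}}f_0+CH^{-1}=o(1/\log H).
\]

On $\mathcal E$ a crude bound is enough. Let $\theta$ lie in the parameter cube of a product kernel from Step 2, and let $x$ lie in the corresponding covariate cube. Given $X=x$, the latent variable has mean in $[-1,1]$ and variance in $[1/2,1]$, so its density is at least $c\varphi^4$. H\"older's inequality gives $\int_I\varphi^4\ge(\int_I\varphi)^7/(\int_\R\varphi^{1/2})^6$ for every interval $I$. Thus $k_\theta(y|x)$ is at least a constant times the seventh power of the Poisson pmf. With (\ref{stir}), this gives $\log(f_0/f_P)\le C(\log H+r^2)$ on $\mathcal X$. Splitting the integral at $\mathcal E$, we find
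\[
\KL(f_0,f_P)\le\KL(f_0,\bar f)+\int_{\mathcal E}\bar f-2\log(1-\eta)+C\int_{\mathcal E}(\log H+r^2)f_0 .
\]
Both integrals tend to zero uniformly over $\mathcal B_H$, which completes the proof.
\end{proof}

\subsection{What the mixtures cannot approximate}

Here $s=1$. Let $\mathcal D$ be the open set where $\nabla m\ne0$ and $\nabla^2\psi$ is definite. By (\ref{kappa}), $\kappa$ is continuous and non-zero on $\mathcal D$. We write $\Pr_\theta$ and $\E_\theta$ for probability and expectation under (\ref{kernel}), and now allow $\Gamma$ to be singular.

\begin{lemma}\label{tube}
Let $\mathcal S\subset\mathcal D$ be compact and let $L,M>0$. For large $H$ and all $\theta$,
\[
\Pr\nolimits_\theta(X\in\mathcal S,\ |R_H|\le L,\ |Z|\le M)\le C(H\|\Sigma\|)^{-1/2}.
\]
\end{lemma}

\begin{proof}
By (\ref{cheb}), the event is empty unless $c\le\xi\le C$. On the event, (\ref{quant}) gives $m(X)=\xi+(\xi/H)^{1/2}Z+O(1/H)$. Hence
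\begin{align}\label{affine}
\psi(X)-\xi^{2/3}-\tfrac23\xi^{1/6}H^{-1/2}Z=O(1/H).
\end{align}
Suppose $\Sigma\neq0$. Let $e$ be a leading unit eigenvector of $\Sigma$, and let $V=e^\top(X-\mu)/\|\Sigma\|^{1/2}$, a standard normal variable. We can write $X=X_0+\|\Sigma\|^{1/2}eV$ and $Z=Z_0+bV$, with $(X_0,Z_0)$ independent of $V$.

Condition on $(X_0,Z_0)$, and cover $\mathcal S$ by finitely many closed balls in $\mathcal D$. The values of $V$ for which $X$ lies in a given ball form an interval. On it, the left side of (\ref{affine}) has a second derivative in $V$ of constant sign and of modulus at least $c\|\Sigma\|$. So (\ref{affine}) holds only on a set of length $O\{(H\|\Sigma\|)^{-1/2}\}$.
\end{proof}

\begin{lemma}\label{limit}
Let $\phi$ be continuous with compact support in $\mathcal D\times\R$, and zero elsewhere. Then
\[
\limsup_H\sup_\theta\E_\theta\phi(X,R_H)\le\phi^\sharp:=\sup_{x\in\mathcal D,\,a\in\R}\E\,\phi\{x,a+\kappa(x)Z^2+U\}.
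\]
\end{lemma}

\begin{proof}
Letting $a\to\infty$ shows that $\phi^\sharp\ge0$. By conditioning on $X-\nu Z$ we may take $\Gamma=0$. Consider a sequence of parameters along which $\E_\theta\phi(X,R_H)$ has a positive limit. For suitable $\mathcal S,L,M$, the event of Lemma \ref{tube} then has probability at least $c$. So $\sqrt H\nu$ is bounded and $\lambda=H\xi$ is of order $H$. Along a subsequence, $\mu\to x\in\mathcal S$ and $\sqrt H\nu\to u$. Uniformly for bounded $z$,
\[
T_\lambda(z)-Hm(\mu+\nu z)=a_H+b_Hz+\kappa'z^2+o(1),
\]
where
\[
a_H=\lambda-\tfrac16-Hm(\mu),\qquad b_H=\sqrt\lambda-H\nabla m(\mu)^\top\nu,\qquad\kappa'=\tfrac16-\tfrac12u^\top\nabla^2m(x)u .
\]
The left side is bounded on a subset of $[-M,M]$ of length at least $c$. Hence $a_H$ and $b_H$ are bounded, and we may assume that they converge to $a$ and $b$. Dividing them by $H$ and $\sqrt H$ gives $\xi\to m(x)$ and $\nabla m(x)^\top u=\sqrt{m(x)}$. By (\ref{omega}), $\kappa'=u^\top\Omega(x)u\in\mathcal K(x)$, so $\kappa'/\kappa(x)\ge1$.

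By the Riemann--Lebesgue lemma, $T_\lambda(Z)$ modulo one is asymptotically uniform and independent of $Z$. With (\ref{quant}), it follows that $(X,R_H)$ tends in distribution to $(x,a+bZ+\kappa'Z^2+U)$. By Lemma \ref{chi}, the expectation of $\phi$ under this limit is at most $\phi^\sharp$.
\end{proof}

\begin{lemma}\label{dual}
Assume $C_1$, $C_2$ and $M_2$. For every $\eta>0$ there is a continuous function $w(x,r)$, bounded between positive constants and constant outside the domain of $m$, such that:
\begin{enumerate}
\item[(i)] $\E\log w(X,R)\ge\Delta-\eta$;
\item[(ii)] for almost every $x$, $\int w(x,r)q'(r)\,dr\le1$ for all $q'\in\mathcal Q_{\kappa(x)}$;
\item[(iii)] for large $H$, $\E_\theta w(X,R_H)\le1$ for all $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\Delta=0$, take $w=1$. Otherwise we seek $w$ as a function of $(Bx,r)$. Under any kernel, $(Y,BX)$ again follows a kernel of the form (\ref{kernel}), and $\kappa(x)$ equals the coefficient of $\tilde m$ at $Bx$. We may therefore assume $B=I_p$.

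Let $\mathcal Y$ be the one-point compactification of $\mathcal D\times\R$. Let $\Lambda_0$ be the distribution of $(X,R)$ on $\mathcal Y$, with the event $X\notin\mathcal D$ sent to $\infty$. Map $(x,a)$ to the distribution of $(x,a+\kappa(x)Z^2+U)$, and map $\infty$ to the point mass at $\infty$. This map is weakly continuous on $\mathcal Y$, so the set $\mathcal C$ of mixtures of its values is convex and compact.

Under any $\Lambda\in\mathcal C$, the conditional density of $r$ given $x\in\mathcal D$ lies in $\mathcal Q_{\kappa(x)}$. The chain rule for the divergence and $C_2$ give
\[
\KL(\Lambda_0,\Lambda)\ge\E[d\{\kappa(X)\};X\in\mathcal D]=\Delta .
\]
By the Donsker--Varadhan formula,
\[
\KL(\Lambda_0,\Lambda)=\sup_\phi\Bigl\{\int\phi\,d\Lambda_0-\log\int e^\phi d\Lambda\Bigr\},
\]
where $\phi$ ranges over the continuous functions on $\mathcal Y$. After subtracting constants and approximating uniformly, we may restrict $\phi$ to have compact support in $\mathcal D\times\R$. The expression in braces is continuous and concave in $\phi$, and continuous and convex in $\Lambda$. As $\mathcal C$ is compact, the minimax theorem of \citet{Sion} allows us to exchange $\inf_\Lambda$ and $\sup_\phi$. So there is a $\phi$ with
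\[
\int\phi\,d\Lambda_0-\log c_\phi\ge\Delta-\eta/2,\qquad c_\phi=\max_{\Lambda\in\mathcal C}\int e^\phi d\Lambda=1+(e^\phi-1)^\sharp .
\]
Take $w=e^{\phi-\eta/2}/c_\phi$. Then (i) and (ii) hold by construction, and (iii) follows from Lemma \ref{limit} applied to $e^\phi-1$.
\end{proof}

\section{Appendix II}

The next lemma assembles known devices. Reweighting the likelihood is standard under misspecification \citep{KV}. The stick-breaking sieve is that of \citet{STG}. The summability argument goes back to \citet{Walker}, and \citet{CDB} combined it with that sieve.

\begin{lemma}\label{post}
Suppose that $H\le n^2$ and $0<\eta\le1$. Let $w=w_H(y,x)$ satisfy $0<w\le M$, with $M$ fixed, and $\int wk_\theta\le1$ for all $\theta$. Suppose that $\KL(f_0,wf_P)\le\eta$ on a set $\mathcal B_H$ with $\log\Pi(\mathcal B_H)=o(n)$. Then, for $0<\zeta<1$,
\[
\limsup\E\,\Pi(\|wf_P-f_0\|_1>\zeta\mid\text{data})\le C_0\sqrt\eta/\zeta^2,
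\]
where $C_0$ depends only on $P_0$.
\end{lemma}

\begin{proof}
The posterior is proportional to $L(P)\,d\Pi(P)$, where $L(P)=\prod_i(wf_P/f_0)(Y_i,X_i)$. We may assume $M\geq1$. Put $\tau=\zeta/(8M)$.

Let $D(\theta)=1+|\theta|+\|\Gamma^{-1}\|$. The diagonal entries of $\Gamma^{-1}$ are multiples of inverse $\chi^2$ variables, so $P_0(D\ge v)\le Cv^{-a}$ for some $a>0$. By (\ref{lip}), the shell $2^j\le D<2^{j+1}$ splits into at most $(C2^jH/\tau)^{2\dim\Theta}$ cells, on each of which the kernels differ by at most $\tau$ in $L^1$. Fix $b\in(1/2,1)$ such that $2(1-b)\dim\Theta<\min(1,ab)$. H\"older's inequality on each shell gives, for large $H$,
\[
\sum_{\text{cells}}P_0(\text{cell})^b\le C\sum_{j\ge0}(2^jH/\tau)^{2(1-b)\dim\Theta}\,2^{-jab}\le H .
\]

Put $t_0=(1-b)\zeta^2/64$ and $N=\lfloor t_0n/\log n\rfloor$. In the representation $P=\sum_h\pi_h\delta_{\theta_h}$ of \citet{Seth}, the variable $-\log\sum_{h>N}\pi_h$ is gamma with shape $N$ and rate $\alpha$. Hence
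\[
\Pi\Bigl(\sum_{h>N}\pi_h>\tau\Bigr)\le\frac{\{\alpha\log(1/\tau)\}^N}{N!}\le e^{-t_0n/2}.
\]
The integral of $L$ over this event has expectation at most $e^{-t_0n/2}$.

Partition its complement into sets $\mathcal A$ according to the cells of $\theta_1,\dots,\theta_N$ and a partition of the values of $(\pi_1,\dots,\pi_N)$ into $(C/\tau)^N$ sets of $\ell^1$-diameter at most $\tau$. Then
\[
\sum_{\mathcal A}\Pi(\mathcal A)^b\le(CH/\tau)^N\le e^{3t_0n},
\]
and on each $\mathcal A$ the functions $wf_P$ differ by at most $4M\tau=\zeta/2$ in $L^1$.

Suppose that $\mathcal A$ meets $\{\|wf_P-f_0\|_1>\zeta\}$. Every average $\tilde f$ of $wf_P$ over $\mathcal A$ has $\int\tilde f\le1$ and $\|\tilde f-f_0\|_1\ge\zeta/2$. Thus $\int(\tilde ff_0)^{1/2}\le1-\zeta^2/32$, and H\"older's inequality gives
\[
\int\tilde f^{\,b}f_0^{1-b}\le(1-\zeta^2/32)^{2(1-b)}\le e^{-4t_0}.
\]
Each new observation multiplies $\int_{\mathcal A}L\,d\Pi$ by $\tilde f/f_0$, where $\tilde f$ is such an average determined by the earlier observations. Therefore $\E(\int_{\mathcal A}L\,d\Pi)^b\le\Pi(\mathcal A)^be^{-4t_0n}$. Sum over these sets and apply Markov's inequality. With probability tending to one,
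\begin{align}\label{num}
\int_{\{\|wf_P-f_0\|_1>\zeta\}}L\,d\Pi\le e^{-t_0n/3}.
\end{align}

For $P\in\mathcal B_H$, Pinsker's inequality, which remains valid for the sub-probability density $wf_P$, gives $\int f_0|\log\{f_0/(wf_P)\}|\le\eta+\sqrt{2\eta}\le3\sqrt\eta$. By Jensen's and Markov's inequalities, $\int L\,d\Pi\ge\Pi(\mathcal B_H)e^{-t_0n/4}$ except with probability $12\sqrt\eta/t_0$. Together with (\ref{num}), this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wide}]
Apply Lemma \ref{post} with $w=1$ and the sets of Lemma \ref{mass}, and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{narrow}]
(a) Lemma \ref{mass} gives the upper bound. For the lower bound, take $w$ from Lemma \ref{dual} and regard it as a function of $(y,x)$. Since $\int wf_P\le1$, Jensen's inequality gives $\KL(f_0,f_P)\ge\int f_0\log w$ for all $P$. By Lemma \ref{truth}, the right side tends to $\E\log w(X,R)\ge\Delta-\eta$.

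(b) The minimum defining $d$ is attained, so $d(\kappa)=0$ if and only if $\epsilon+U\overset d=A+\kappa Z^2+U$ for some independent $A$. The characteristic function of $U$ has isolated zeros and can be cancelled. Hence (\ref{factor}) holds almost everywhere if and only if $\Delta=0$. In that case consistency follows as in Theorem \ref{wide}. If $\Delta>0$, take $\eta=\Delta/2$ in Lemma \ref{dual}. Then, for all $P$,
\[
\|w\|_\infty\|f_P-f_0\|_1\ge\int wf_0-1\ \to\ \E w(X,R)-1\ge e^{\Delta/2}-1>0 .
\]

(c) Put $v(x,r)=q_{\kappa(x)}(r)/q(r)$, so that $f^*=vf_0$ for $y\ge1$. Then $\E v(X,R)=1$ and $\E\log v(X,R)=-\Delta$. For $w$ as in Lemma \ref{dual}, we have $\E(wv)(X,R)\le1$ and $\E\log(wv)(X,R)\ge-\eta$. Pinsker's inequality gives
\begin{align}\label{wv}
\E|(wv)(X,R)-1|\le\sqrt{2\eta}.
\end{align}
Apply Lemma \ref{truth} with $b(x)=(x,\kappa(x),1\{\kappa(x)=0\})$. By Lemma \ref{proj}, and since $v=1$ where $\kappa=0$, the pair $(v,w)(X,R_H)$ tends in distribution to $(v,w)(X,R)$.

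The variables $v(X,R_H)1\{Y\ge1\}$ have mean at most $\int f^*\le1$, and their limit has mean one. They are therefore uniformly integrable, and their means tend to one. It follows that $\int f^*\to1$, and that sets of small $f_0$-mass have small $f^*$-mass, uniformly in large $H$. This last property does not involve $w$.

On the sets of Lemma \ref{mass}, $\KL(f_0,wf_P)\le3\eta$ for large $H$. Fix a small $\zeta$ and apply Lemma \ref{post} with $\zeta^2$ in place of $\zeta$. Outside a set of expected posterior probability at most $C_0\sqrt{3\eta}/\zeta^4+o(1)$, we have $\|wf_P-f_0\|_1\le\zeta^2$. For such $P$, by (\ref{wv}) and Markov's inequality, both $wf_P/f_0$ and $wf^*/f_0$ are within $\zeta$ of one outside a set of $f_0$-mass at most $\zeta+\sqrt{2\eta}/\zeta+o(1)$. Outside that set, $f_P\ge(1-2\zeta)f^*$. Letting $H\to\infty$, then $\eta\to0$ and then $\zeta\to0$, we find that $\int\min(f_P,f^*)\to1$ in posterior probability. This proves (c).
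\end{proof}

\begin{proof}[Proof of Theorem \ref{size}]
Fix $\eta>0$. Choose a compact $\mathcal S\subset\mathcal D$ and $L$ such that $\mathcal V=\{x\in\mathcal S,|r|\le L\}$ has $f_0$-mass at least $\varpi-\eta$. There is a constant $C$ such that, for all $\theta$,
\[
\Pr\nolimits_\theta\bigl\{(Y,X)\in\mathcal V,\ |X-\mu|>CH^{-1/2}\bigr\}\le\eta .
\]
This follows from Lemma \ref{tube} when $H\|\Sigma\|$ exceeds a suitable constant, and from Chebyshev's inequality otherwise.

Condition on the data and on the latent parameters $\theta_1,\dots,\theta_n$ of the observations. Then $P$ is a Dirichlet process with parameter $\alpha P_0+\sum_i\delta_{\theta_i}$, so its mass outside these atoms has mean $\alpha/(\alpha+n)\to0$. Remove from $\mathcal V$ the points with $|x-\mu_i|\le CH^{-1/2}$ for some $i$. The remaining set has $f_0$-mass at least $\varpi-\eta-O(nH^{-p/2})$ and $f_P$-mass at most $\eta+o_p(1)$. Hence $\|f_P-f_0\|_1\ge2\varpi-4\eta-o_p(1)$.
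\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (i) is immediate from Theorem \ref{narrow}(b). If (\ref{factor}) holds with $\kappa\ne0$, then $\E\exp\{\epsilon/(2\kappa)\}=\infty$. This gives (ii) and the necessity in (iii). A Laplace error is distributed as $(\ell/2)(Z_1^2+Z_2^2-Z_3^2-Z_4^2)$, with independent standard normal $Z_j$. Lemma \ref{chi} then gives the sufficiency.
\end{proof}

\begin{proof}[Proof of Proposition \ref{offsets}]
Generate the responses for all $t$ from the same $(\xi,Z,X)$. By (\ref{cheb}), tightness of the residual for one $t$ implies that $\xi/m(X)\to1$ in probability. By (\ref{quant}), the residual for offset $tH$ is then $\sqrt tA_H+Z+o_p(1)$, where $A_H=\{H/m(X)\}^{1/2}\{\xi-m(X)\}$ does not depend on $t$. Along a subsequence, $(A_H,Z)$ tends in distribution to a pair $(A,Z)$, and $A$ has finite variance. Hence $v_t=1+2\sqrt t\,\mathrm{cov}(A,Z)+t\var(A)$.
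\end{proof}

\begin{thebibliography}{99}

\bibitem[Berenfeld et~al.(2022)]{BRR}
Berenfeld, C., Rosa, P. \& Rousseau, J. (2022). Estimating a density near an unknown manifold: a Bayesian nonparametric approach. arXiv:2205.15717.

\bibitem[Canale \& De~Blasi(2017)]{CDB}
Canale, A. \& De~Blasi, P. (2017). Posterior asymptotics of nonparametric location-scale mixtures for multivariate density estimation. \emph{Bernoulli} 23, 379--404.

\bibitem[Canale \& Dunson(2011)]{CD}
Canale, A. \& Dunson, D.B. (2011). Bayesian kernel mixtures for counts. \emph{J. Amer. Statist. Assoc.} 106, 1528--1539.

\bibitem[Chanialidis et~al.(2014)]{CEN}
Chanialidis, C., Evers, L. \& Neocleous, T. (2014). Bayesian density regression for count data. arXiv:1406.1882.

\bibitem[Cheng(1949)]{Cheng}
Cheng, T.T. (1949). The normal approximation to the Poisson distribution and a proof of a conjecture of Ramanujan. \emph{Bull. Amer. Math. Soc.} 55, 396--401.

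\bibitem[Ferguson(1973)]{Fer}
Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} 1, 209--230.

\bibitem[Kleijn \& van~der Vaart(2006)]{KV}
Kleijn, B.J.K. \& van~der Vaart, A.W. (2006). Misspecification in infinite-dimensional Bayesian statistics. \emph{Ann. Statist.} 34, 837--877.

\bibitem[McCullagh \& Nelder(1989)]{MN}
McCullagh, P. \& Nelder, J.A. (1989). \emph{Generalized Linear Models}, 2nd edn. London: Chapman \& Hall.

\bibitem[M\"uller et~al.(1996)]{MEW}
M\"uller, P., Erkanli, A. \& West, M. (1996). Bayesian curve fitting using multivariate normal mixtures. \emph{Biometrika} 83, 67--79.

\bibitem[Norets \& Pelenis(2018)]{NP}
Norets, A. \& Pelenis, J. (2018). Adaptive Bayesian estimation of mixed discrete-continuous distributions under smoothness and sparsity. arXiv:1806.07484.

\bibitem[Papageorgiou(2019)]{Pap}
Papageorgiou, G. (2019). Bayesian density regression for discrete outcomes. \emph{Aust. N. Z. J. Stat.} 61, 336--359. arXiv:1603.09706.

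\bibitem[Papageorgiou et~al.(2015)]{PRB}
Papageorgiou, G., Richardson, S. \& Best, N. (2015). Bayesian non-parametric models for spatially indexed data of mixed type. \emph{J. R. Stat. Soc. Ser. B} 77, 973--999.

\bibitem[Sethuraman(1994)]{Seth}
Sethuraman, J. (1994). A constructive definition of Dirichlet priors. \emph{Statist. Sinica} 4, 639--650.

\bibitem[Shen et~al.(2013)]{STG}
Shen, W., Tokdar, S.T. \& Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. \emph{Biometrika} 100, 623--640.

\bibitem[Sion(1958)]{Sion}
Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.

\bibitem[Walker(2004)]{Walker}
Walker, S. (2004). New approaches to Bayesian consistency. \emph{Ann. Statist.} 32, 2028--2043.

\end{thebibliography}
\end{document}
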